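# An ergodicity transition at log-squared confinement for the eigenvectors of λ-ensembles in a weak symmetry-breaking field

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-ensembles are $U(N)$ invariant random matrix ensembles with the soft confining potential $V(x)\simeq\gamma^{-1}(\ln|x|)^{1+\lambda}$. Their level statistics have been read as a sign of broken $U(N)$ symmetry and of non-ergodic eigenvectors. We test this by adding a Moshe–Neuberger–Shapiro field of fixed, arbitrarily small strength $h$, whose direction is integrated over, and studying the eigenvectors in the basis that the field selects. We prove that, as $N\to\infty$: i) the mean relative entropy of an eigenvector smoothed over $N/K$ sites is $(1+o(1))\ln K/[NV'(N)]+O(K/N)$ for every $h>0$; ii) for $N^{9/10}\le K=o(N)$, the mean $L^1$ distance of the smoothed intensity from the uniform one tends to zero if and only if $\lambda>1$; iii) a positive mean fraction of the weight of an eigenvector condenses on $o(N)$ sites if and only if $\lambda<1$. For the fat-tail weight with $\lambda=0$ and $\gamma<1$, the information dimension defined by the mean entropy is $1-\gamma$. The main tool is a virial sum rule for the entropy.

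## I. Introduction

In the classical ensembles of random matrix theory, rigid level statistics go together with ergodic eigenvectors. At an Anderson transition both properties fail: the levels acquire a finite compressibility $\chi$, and the eigenvectors become multifractal. Invariant ensembles with log-squared confinement reproduce the first feature [1]. This is puzzling, because their eigenvectors are exactly Haar distributed.

Canali and Kravtsov [2] proposed that such ensembles break the $U(N)$ symmetry spontaneously, with the deficiency of the normalization sum rule as order parameter. In their picture the role of the magnetic field is played by the commutator term of Moshe, Neuberger and Shapiro (MNS) [3]. A hidden multifractality of the eigenvectors was argued for in Ref. [4] and, by saddle-point and numerical methods, in Ref. [5].

Choi and Muttalib [6] studied the wider family $V(x)\simeq\gamma^{-1}(\ln|x|)^{1+\lambda}$. From its eigenvalue correlations they inferred that $\lambda$ measures the degree of symmetry breaking and the fractality of the eigenvectors. They suggested that the symmetry is restored only as $\lambda\to\infty$.

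The usual test of spontaneous symmetry breaking is to apply a field, let the system become infinite, and only then remove the field. We carry out this test for the eigenvectors, with the MNS field. For Gaussian confinement, that field needs a coupling of order $N^2$ to produce critical statistics [2,3]. Here the coupling $h>0$ is independent of $N$. The outcome is the same for every $h>0$:

| Confinement | Mean relative entropy | Smoothed intensity | Mean weight on $o(N)$ sites |
|---|---|---|---|
| $\lambda>1$ | $\to0$ | uniform | none |
| $\lambda=1$ | $\to\gamma/2$ | not uniform | none |
| $0<\lambda<1$ | $\sim\frac{\gamma}{1+\lambda}(\ln N)^{1-\lambda}$ | not uniform | positive |
| $\lambda=0$, $\gamma<1$ | $\sim\gamma\ln N$ | not uniform | positive |

In this table the smoothing is over a number of sites that diverges and is $N^{o(1)}$, and uniformity refers to the mean $L^1$ distance. At $h=0$ the entropy tends to zero for every $\lambda>0$. Thus log-squared confinement is the exact threshold at which an arbitrarily weak field destroys ergodicity.

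Relations between $\chi$ and fractal dimensions were proposed by Chalker, Kravtsov and Lerner [7] and by Bogomolny and Giraud [8]. Our Theorem 3 has the form conjectured in Ref. [8]. To see the transition we need it with a small relative error in a regime where $\chi\to0$. Rigorous results on related models concern Rosenzweig–Porter and ultrametric matrices [9], power-law band matrices [10], and the crossover in Gaussian band matrices [11]. Those models have independent entries. Here the entries are coupled by a non-convex potential, and the effective bandwidth is determined by that potential.

Sec. II collects facts about unitary matrices with random phases, and Sec. III defines the model. Sec. IV states and proves the results, and Sec. V discusses them.

## II. Phase-Averaging Method

This section is based on Aleksandrov's spectral averaging [12]. Uniform phases were used in a similar way to derive symmetries of multifractal spectra [13].

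Call a random unitary matrix $U$ *phase invariant* if its law is unchanged under left multiplication by diagonal unitaries. We may then write $U=DW$, where $D=\mathrm{diag}(u_1,\dots,u_N)$ has independent uniform phases and is independent of $W$. For $0<r<1$ put $K=1/(1-r^2)$ and

$$R=(1-rU)^{-1},\qquad G=R-1,\qquad P_n=2\,\mathrm{Re}\,R_{nn}-1=(1-r^2)\|Re_n\|^2 . \tag{1}$$

Write $R_{nn}=1/(1-B_n)$. By Cramer's rule, $1/R_{nn}$ is $\det(1-rU)$ divided by its value at $u_n=0$. Hence $B_n/u_n$ does not depend on $u_n$. Since $\mathrm{Re}\,R_{nn}>1/2$ also for complex $r$ in the unit disc, Schwarz's lemma gives $|B_n|\le r$.

It follows that $P_n=(1-|B_n|^2)/|1-B_n|^2$ is a Poisson kernel in $u_n$. With $\Sigma_n=-\ln(1-|B_n|^2)\in[0,\ln K]$, we have

$$\mathbb E_{u_n}P_n=1,\qquad \mathbb E_{u_n}P_n\ln P_n=\Sigma_n . \tag{2}$$

The same holds for $WD$, which has the same diagonal resolvent entries. Define

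$$a_{nm}=\mathbb E\,G_{nn}\overline{G_{mm}},\qquad t_{nm}=\tfrac12\mathbb E\big(|G_{nm}|^2+|G_{mn}|^2\big).$$

These are power series in $r^2$. A hat denotes the integral $\hat a(r)=\int_0^r a(s)\,2\,ds/s$, which divides the coefficient of $r^{2k}$ by $k$. Unitarity gives $\sum_n\hat t_{nm}=\ln K$.

**Lemma 1.** *Let $U$ be phase invariant.*

*(a) $0\le a_{nm}=a_{mn}\le\pi t_{nm}$.*

*(b) $\mathbb E\Sigma_n=\sum_m\hat a_{nm}$.*

*(c) An arc $I$ of normalized length $|I|$ contains at least $j$ eigenvalues of $U$ with probability at most $(N|I|)^j/j!$.*

*Proof.* Expand $\mathcal L=-\mathrm{tr}\ln(1-rDW)=\sum_\nu\alpha_\nu u^\nu$, and let $\partial_n=u_n\partial/\partial u_n$. Then $\partial_n\mathcal L=G_{nn}$, and $\partial_n\partial_m\mathcal L=G_{nm}G_{mn}$ for $n\ne m$. The monomials of $\mathcal L$ that contain $u_n$ add up to $\ln R_{nn}$.

By orthogonality of monomials, $a_{nm}=\sum_\nu\nu_n\nu_m\mathbb E|\alpha_\nu|^2\ge0$. For $n\neq m$ this equals

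$$\mathbb E\big[\overline{\ln R_{nn}}\;G_{nm}G_{mn}\big]=\mathbb E\big[(\overline{\ln R_{nn}}-\ln R_{nn})\,G_{nm}G_{mn}\big],$$

because the subtracted term is a power series in $u$ without constant term. Since $|\arg R_{nn}|\le\pi/2$ and $a_{nn}=t_{nn}$, (a) follows. Similarly,

$$\sum_m\hat a_{nm}=\mathbb E\,G_{nn}\overline{\mathcal L}=\mathbb E\,G_{nn}\overline{\ln R_{nn}}=\mathbb E\sum_{j\ge1}|B_n|^{2j}/j,$$

which is (b).

For (c) we follow Ref. [14]. The number of eigenvalues in $I$ is $\mathcal N=\sum_n1_I(U)_{nn}$. The first identity in Eq. (2), used for complex $r$, gives $\mathbb E_{u_n}1_I(U)_{nn}=|I|$. Resampling $u_n$ changes $\mathcal N$ by at most one, by interlacing. The falling factorial moments therefore satisfy $\mathbb E(\mathcal N)_j\le N|I|\,\mathbb E(\mathcal N)_{j-1}$. ∎

Summing (b) and (a) over the indices gives

$$\sum_n\mathbb E\Sigma_n=\sum_{k\ge1}\frac{r^{2k}}k\,\mathbb E|\mathrm{tr}\,U^k|^2,\qquad \mathbb E|\mathrm{tr}\,G|^2\le\frac{\pi Nr^2}{1-r^2}. \tag{3}$$

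## III. The λ-ensembles in a Weak Field

Let $V\ge0$ be even and Lipschitz, and let it be nondecreasing and $C^1$ on $(0,\infty)$. We assume that, as $x\to\infty$,

$$\liminf xV'(x)>1,\qquad xV'(x)\le(\ln x)^C,\qquad \frac{x'V'(x')}{xV'(x)}\to1\ \text{ whenever }\ \frac{\ln x'}{\ln x}\to1 . \tag{4}$$

The results are expressed through

$$\kappa=NV'(N),\qquad \tau=\frac{\ln N}{\kappa}.$$

The potential of Ref. [6], $V(x)=\gamma^{-1}(\sinh^{-1}|x|)^{1+\lambda}$, satisfies Eq. (4) for all $\lambda,\gamma>0$. It also does so for $\lambda=0$ and $\gamma<1$, where $e^{-V}$ has the fat tail $|x|^{-1/\gamma}$. In these cases

$$\tau\sim\frac{\gamma}{1+\lambda}(\ln N)^{1-\lambda}. \tag{5}$$

Fix $h>0$. We consider pairs of a Hermitian matrix $H$ and a unitary matrix $U$ with the law

$$\mathbb P(dH,dU)\propto\exp\Big(-\mathrm{tr}\,V(H)-\frac h2\,\mathrm{tr}\,[U,H][U,H]^*\Big)\,dH\,dU, \tag{6}$$

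where $dU$ is Haar measure. As in Ref. [3], the Harish-Chandra–Itzykson–Zuber formula shows that the eigenvalues $x_n$ of $H$ have density proportional to

$$\det\big[e^{-h(x_n-x_m)^2/2}\big]\prod_ne^{-V(x_n)} . \tag{7}$$

This is integrable because $e^{-V}$ is.

The eigenvectors of $U$ form the preferred basis. Its eigenvalues $z_j=e^{i\theta_j}$ place the basis vectors, or *sites*, on a ring. Let $\psi_n(j)$ be the components of the $n$-th normalized eigenvector of $H$ in this basis. Its intensity at resolution $K=1/(1-r^2)$ and its relative entropy are

$$p_n(\varphi)=\sum_j|\psi_n(j)|^2\frac{1-r^2}{|1-re^{i(\theta_j-\varphi)}|^2},\qquad S_n(K)=\int p_n\ln p_n\,\frac{d\varphi}{2\pi}. \tag{8}$$

The smoothing extends over about $N/K$ sites. A uniform intensity has $S_n=0$, and a vector supported on one site has $S_n=\ln K$. We write $\langle Y_n\rangle=N^{-1}\sum_n\mathbb EY_n$.

Given $H$, the matrix of $U$ in the eigenbasis of $H$ is phase invariant, and $p_n(0)=P_n$. Hence

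$$\mathbb E[S_n\mid H]=\mathbb E[\Sigma_n\mid H]. \tag{9}$$

At $h=0$, whenever the ensemble exists, $U$ is Haar distributed and $\mathbb E|\mathrm{tr}\,U^k|^2=\min(k,N)$. Eq. (3) then gives $\langle S_n(K)\rangle\le K/N$.

Below, $c$ and $C$ are positive constants that may depend on $V$ and $h$, and $\|\cdot\|$ is the operator norm.

## IV. Results

Throughout, $V$ is as in Sec. III, $h>0$ is fixed, and $N\to\infty$.

**Theorem 1 (entropy).** *Uniformly for $1<K\le N$,*

$$\langle S_n(K)\rangle=(1+o(1))\frac{\ln K}{\kappa}+O\Big(\frac KN\Big). \tag{10}$$

*Without smoothing,*

$$\Big\langle-\sum_j|\psi_n(j)|^2\ln|\psi_n(j)|^2\Big\rangle=\ln N-(1+o(1))\,\tau+O(1). \tag{11}$$

A mean entropy could be dominated by a few localized eigenvectors. The next theorem shows that bounded quantities also detect the transition. Let

$$W_N(\delta)=\Big\langle\max_{|J|\le\delta N}\sum_{j\in J}|\psi_n(j)|^2\Big\rangle$$

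be the mean weight on the heaviest $\delta N$ sites.

**Theorem 2 (transition).**

*(a) Let $N^{9/10}\le K=o(N)$. Then $\langle\|p_n-1\|_{L^1}\rangle\to0$ if and only if $\tau\to0$.*

*(b) If $\tau$ is bounded, then $W_N(\delta_N)\to0$ for every sequence $\delta_N\to0$. If $\tau\to\infty$, then $\liminf W_N(e^{-\tau/40})>0$.*

With Eq. (5), these two theorems give the table in Sec. I.

To relate the entropy to level statistics, let $\rho_1,\rho_2$ be the correlation functions of Eq. (7). Define the local deficiency of the normalization sum rule by

$$\chi_N(x)=1-\frac1{\rho_1(x)}\int_{|x'-x|\le N^{1/10}}\big[\rho_1(x)\rho_1(x')-\rho_2(x,x')\big]\,dx' .$$

**Theorem 3 (order parameter).** *Let $f\in C_c^2(\mathbb R)$ or $f\equiv1$, and put $f_N(x)=f(\sqrt\kappa\,x/N)$. For fixed $\epsilon>0$, uniformly for $1<K\le N^{1-\epsilon}$,*

$$\frac{\langle f_N(x_n)S_n(K)\rangle}{\ln K}=\langle f_N(x_n)\chi_N(x_n)\rangle+o(1/\kappa).$$

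*Moreover $\langle\chi_N(x_n)\rangle=(1+o(1))/\kappa$.*

### A. Eigenvalue density

Eq. (7) describes fermions at finite temperature [3,15]. For large $X$ put $\mu=V(X)$ and

$$F(x,p)=\frac1{1+e^{p^2/2h+V(x)-\mu}},\qquad\rho(x)=\int F\,\frac{dp}{2\pi},\qquad\chi(x)\rho(x)=\int F(1-F)\,\frac{dp}{2\pi}.$$

Then $\rho'=-V'\chi\rho$, and

$$\rho(x)\asymp\sqrt{1+\mu-V(x)}\quad(|x|\le X),\qquad \rho(x)\asymp e^{\mu-V(x)}\le(X/|x|)^{1+c}\quad(|x|\ge X). \tag{12}$$

With Eq. (4) this gives $\int\rho\asymp X\sqrt{XV'(X)}$.

**Lemma 2.** *There is a choice of $X\asymp N/\sqrt\kappa$ with the following properties. Everywhere,*

$$\rho_1\le N^{o(1)}\rho,\qquad \rho_2(x,x')\le(1+CN^{-1/3})\rho_1(x)\rho_1(x').$$

*For $|x|\ge\sqrt X$,*

$$\rho_1=(1+O(N^{-1/3}))\rho,\qquad \chi_N=\chi+O(N^{-1/5}).$$

*Proof.* Let $E$ be the Fourier multiplier $e^{-p^2/2h}$. Put $L=e^{(\mu-V)/2}Ee^{(\mu-V)/2}$ and $\mathcal K=L(1+L)^{-1}$. Eq. (7) is the determinantal process with kernel $\mathcal K$, conditioned to have $N$ points.

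Fix $x$ and let $\omega=e^{V(x)-V}$. Then $\mathcal K(x,x)$ is the maximum of

$$\mathcal J(\phi)=2\phi(x)-e^{V(x)-\mu}\|E^{-1/2}\phi\|_2^2-\int\omega\phi^2,$$

attained at $\phi_*=\mathcal K(\cdot,x)/\sqrt\omega$. If $\omega$ is replaced by $1$, the maximizer is $k(x')=\int F(x,p)e^{ip(x'-x)}dp/2\pi$ and the maximum is $\rho(x)$. Hence

$$\mathcal J(\phi)\le\rho(x)-\int\big[(\phi-k)^2+(\omega-1)\phi^2\big]\le\rho(x)+\int k^2(\omega^{-1}-1),$$

while $\mathcal J(k)=\rho(x)-\int k^2(\omega-1)$. Also $\int\omega(\phi_*-k)^2\le\mathcal J(\phi_*)-\mathcal J(k)$. With $\Delta=\int k^2(|\omega-1|+|\omega^{-1}-1|)$ we obtain

$$|\mathcal K(x,x)-\rho(x)|\le\Delta,\qquad\|\mathcal K(\cdot,x)-k\|_2\le2\sqrt\Delta . \tag{13}$$

In the strip $|\mathrm{Im}\,p|\le c/\sqrt\mu$, the exponential in $F$ has positive real part unless its modulus exceeds $2$. Thus $|F(x,p)|\le CF(x,\mathrm{Re}\,p)$ there, and shifting the contour gives

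$$|k(x+s)|\le C\rho(x)e^{-c|s|/\sqrt\mu}.$$

Eq. (4) implies $|V(x+s)-V(x)|\le C\ln^C(2+|s|)$. For $|x|\ge\sqrt X$ and $|s|\le X^{1/4}$ this difference is at most $|s|X^{-1/2+o(1)}$. Therefore $\Delta\le X^{o(1)}\rho(x)$ for all $x$, and $\Delta\le X^{-1/2+o(1)}\rho(x)$ for $|x|\ge\sqrt X$.

In particular $\mathrm{tr}\,\mathcal K\sim\int\rho$. Choose $X$ so that $\mathrm{tr}\,\mathcal K=N$. Then $\ln X\sim\ln N$ and $X\asymp N/\sqrt\kappa$. We have $\int k^2=(1-\chi)\rho$, and $\chi\ge1/2$ for $|x|\ge X$. Eqs. (12) and (13) then show that the number of points has variance $\sigma^2=\mathrm{tr}\,\mathcal K(1-\mathcal K)\ge N^{1-o(1)}$.

To impose the conditioning we use three known facts.

- The number of points of a determinantal process with Hermitian trace-class kernel is a sum of independent Bernoulli variables [16].
- Its reduced Palm measure at $j$ points is determinantal, with the kernel lowered by a positive operator of rank at most $j$ [17]. This changes the mean and variance of the number by $O(j)$.
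- The point probabilities of a Bernoulli sum with variance $\sigma^2$ differ from the matching Gaussian density by $O(\sigma^{-2})$ [18].

Conditioning multiplies the $j$-point function by $\mathbb P_{\rm Palm}(N-j\text{ points})/\mathbb P(N\text{ points})$. For $j=1,2$ this ratio is $1+O(1/\sigma)$, uniformly in the points. All the claims now follow from Eq. (13). ∎

We record three consequences, valid for $1\le M\le N^{1/4}$ and a suitable constant $C_1$:

$$\mathbb E\sum_n|V'(x_n)|\le N^{o(1)},\qquad\mathbb P(\|H\|>N^{C_1})\le N^{-3}, \tag{14}$$

$$\mathbb E\,\#\{n:|x_n|\notin[X/M,MX]\}\le N(\ln N)^CM^{-c}. \tag{15}$$

### B. Spreading in energy

**Lemma 3.** *With probability $1-O(N^{-3})$, $\|[H,U^k]\|\le N^{o(1)}\sqrt{kN}$ for all $1\le k\le N$.*

*Proof.* By Lemma 1(c), outside an event of probability $O(N^{-3})$ the $z_i$ are $N^{-6}$-separated, and for $2^j\le N$ each dyadic arc of normalized length $2^{-j}$ contains at most $n_j=\lceil2^{-j}N\ln^2N\rceil$ of them. Fix such a $U$ and work in its eigenbasis.

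The law of $H$ is proportional to $e^{-\mathrm{tr}V(H)}$ times a reference measure. The reference measure is Lebesgue measure on the diagonal. It makes the entries above the diagonal independent complex Gaussians, of variance $1/(h|z_i-z_{i'}|^2)$.

Let $\mathcal E$ be an event that depends only on off-diagonal entries in $n$ given rows. Obtain $H'$ by resampling those entries from their Gaussian law. If $\|H\|\le N^{C_1}$, then $\|H'\|\le N^{C_1+9}$ with probability at least $1/2$. Since $H-H'$ has rank at most $2n$, interlacing of singular values then gives

$$\mathrm{tr}\,V(H')\le\mathrm{tr}\,V(H)+2n\Lambda,\qquad\Lambda=1+V(N^{C_1+9})=N^{o(1)}.$$

Integrating over the old and the new entries yields

$$\mathbb P(\mathcal E,\ \|H\|\le N^{C_1}\mid U)\le2e^{2n\Lambda}\,\mathbb P_{\rm Gauss}(\mathcal E). \tag{16}$$

Assign to each pair $(i,i')$ the largest $j$ with $2^j\le k$ such that $z_i$ and $z_{i'}$ lie in equal or adjacent arcs of generation $j$. This splits $[H,U^k]$ into cyclically block-tridiagonal matrices, one for each $j$, with blocks of size at most $n_j$. Under the Gaussian law, an entry of generation $j$ has variance

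$$\frac{|z_i^k-z_{i'}^k|^2}{h|z_i-z_{i'}|^2}\le\frac1h\min\Big(k^2,\frac4{|z_i-z_{i'}|^2}\Big)\le C4^j .$$

An $n\times n$ matrix of independent centered Gaussians of variance at most $v$ has norm above $C\sqrt v(\sqrt n+s)$ with probability at most $2e^{-s^2}$ [19]. Apply this with $s^2=3n_j\Lambda$, splitting diagonal blocks into their two triangular parts. By Eq. (16) and a union bound, all blocks of generation $j$ have norm at most $C2^j\sqrt{n_j\Lambda}$ with the required probability. Summing over $2^j\le k$ completes the proof. ∎

### C. Virial sum rule for the entropy

The field term in Eq. (6) is unchanged when a Hermitian function of $U$ is added to $H$. Let $g$ be bounded with two bounded derivatives. At fixed $U$, integrate by parts the derivative of $\mathrm{tr}\,[g(H)U^k]$ in the direction $U^{-k}$, which is a complex combination of two such Hermitian directions. In the eigenbasis of $H$ the result is

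$$\mathbb E\sum_{n,m}g[x_n,x_m]\,|(U^k)_{nm}|^2=\mathbb E\sum_{n,m}g(x_n)V'(x_m)\,(U^k)_{nn}\overline{(U^k)_{mm}}, \tag{17}$$

where $g[\cdot,\cdot]$ is the divided difference.

Multiply by $r^{2k}/k$ and sum over $k$. With $\hat a$ and $\hat t$ defined conditionally on $H$, this gives

$$\mathbb E\sum_{n,m} g[x_n,x_m]\,\hat t_{nm}=\mathbb E\sum_{n,m} g(x_n)V'(x_m)\,\hat a_{nm}.$$

Replace $x_n$ by $x_m$ on both sides and use Lemma 1 and Eq. (9). We find

$$\langle g(x_m)V'(x_m)S_m\rangle=\ln K\,\langle g'(x_m)\rangle+\mathcal R, \tag{18}$$

$$|\mathcal R|\le\frac1N\mathbb E\sum_{n,m}\hat t_{nm}\Big(\big|g[x_n,x_m]-g'(x_m)\big|+\pi|g(x_n)-g(x_m)|\,|V'(x_m)|\Big).$$

*Proof of Theorem 3.* Let $M=(\ln N)^{C_0}$ with $C_0$ large, let $X'=M^2X$, and take

$$g(x)=f_N(x)\,X'\arctan(x/X').$$

Then $|g|\le CX'$, $|g'|\le C$ and $|g''|\le C/X$. The bracket in the bound for $\mathcal R$ is therefore at most

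$$C\big(1+X'|V'(x_m)|\big)\min(1,|x_n-x_m|/X).$$

For each $m$ we have $\sum_n|(U^k)_{nm}|^2|x_n-x_m|\le\|[H,U^k]\|$, and likewise with the indices exchanged. Lemma 3 and Eq. (14) give

$$|\mathcal R|\le N^{o(1)}\sum_k\frac{r^{2k}}k\sqrt{\frac kN}\le N^{o(1)}\sqrt{\frac KN}\,\ln K=o(\ln K).$$

For $k>N$ we bounded the minimum by $1$. On the exceptional event of Lemma 3 we used that $V'$ is bounded.

On $X/M\le|x|\le MX$, Eq. (4) gives $gV'=(1+o(1))\kappa f_N$. Elsewhere $|gV'|\le(\ln N)^C$, with $C$ independent of $C_0$. Since $0\le S_m\le\ln K$, Eq. (15) shows that the levels outside this range contribute $o(\ln K)$ to Eq. (18).

For $f\equiv1$ we have $\langle g'\rangle=1+o(1)$. Hence

$$\langle S_n(K)\rangle=(1+o(1))\frac{\ln K}{\kappa}\qquad(1<K\le N^{1-\epsilon}). \tag{19}$$

For every admissible $f$, the left side of Eq. (18) is then $\kappa\langle f_NS_m\rangle+o(\ln K)$. By Lemma 2 and $\rho'=-V'\chi\rho$,

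$$\langle g'\rangle=\frac1N\int gV'\chi\rho\,dx+o(1)=\kappa\,\langle f_N\chi_N\rangle+o(1).$$

The last step is made first for $f\equiv1$, where it gives $\kappa\langle\chi_N\rangle\to1$, and then for general $f$. The region $|x|<\sqrt X$ is negligible, since it holds $N^{1/2+o(1)}$ levels on average and $|\chi_N|\le N^{1/10+o(1)}$. ∎

### D. Removing the long-range mixing

The sum rule does not reach the finest scales, and it controls only a mean. To go further we remove, scale by scale, the part of $U$ that mixes distant levels, and compensate by decreasing $r$. This is a unitary version of the method of characteristics used in Ref. [9].

**Brownian representation.** Take $H$ diagonal. Let $H_t$ be Hermitian Brownian motion started at $H$, with increments of variance $dt/h$ in each entry. By the Dyson eigenvector equation [20], $H_t=Q_t\,\mathrm{diag}(x_i(t))\,Q_t^*$ with $Q_0=1$ and $dQ=Q\circ dY$. Given the eigenvalue paths, $Y$ is skew-Hermitian with zero diagonal, and its entries above the diagonal are independent complex Brownian motions with variance rates

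$$s_{ii'}(t)=\frac1{h\,(x_i(t)-x_{i'}(t))^2}.$$

Let $D$ be an independent uniform diagonal unitary. Given $x(1)=x(0)$, the matrix $U=Q_1D$ has density proportional to $\exp[-\frac h2\mathrm{tr}(H-UHU^*)^2]$. This is the law of $U$ given $H$ in Eq. (6). The conditioning is a Doob transform by a function of the eigenvalues, so it does not change the law of $Q$ given the paths.

The conditioned $H_t$ is a matrix Brownian bridge from $H$ to $UHU^*$. By Lemma 3 with $k=1$ and Weyl's inequality,

$$\max_{i,t}|x_i(t)-x_i|\le N^{0.51} \tag{20}$$

with probability $1-O(N^{-3})$.

**Blocks.** For $q=1,2,4,\dots$ and $1\le j\le q$, consider the two intervals on which

$$(j-1)^2\le q^2(1-|x|/X)<j^2 .$$

Each has length $w=(2j-1)X/q^2$. These partitions are nested, and each interval has at most $3/4$ of the length of its parent.

Fix a small $\epsilon_0>0$. For $0\le\eta\le\eta_0=N^{-3/5}$, let $q(\eta)$ be the least $q\ge\eta N/(\epsilon_0\kappa)$. Keep only the intervals with $j\ge q\kappa^{-3/8}$. They have $w\ge N^{3/5-o(1)}$. Since $\rho(x)\ge c\sqrt{\kappa(1-|x|/X)}$ on $[-X,X]$, they contain on average at least $cNj^2/q^3$ levels.

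The indices of the levels $x_i$ in a kept interval form a *block* $A$ if their number is at least half its average. If Eq. (20) fails, we declare that there are no blocks. Then:

1. There are at most $2q\le C(1+\eta N/\kappa)$ blocks, and $|A|\ge cNj^2/q^3$. In particular $|A|\ge cN$ if $q=1$, and $|A|\ge c\kappa^{1/4}/\eta$ if $q>1$.

2. The expected number of indices in no block is at most $CN\kappa^{-9/8}$. Indeed, by Eq. (12) the region $|x|>X(1-\kappa^{-3/4})$ holds $O(X\kappa^{-5/8})$ levels on average. By Lemma 2 and Chebyshev's inequality, a kept interval fails to give a block with probability $O(N^{-1/3})$.

3. For $i\ne i'$ let $v_{ii'}(\eta)=1/|A|$ if $i$ and $i'$ lie in a common block $A$, and $v_{ii'}(\eta)=0$ otherwise. Then $\int_0^{\eta_0}v_{ii'}\,d\eta\le s_{ii'}(t)$ for all $t$.

To check the third property, note that the set of $\eta$ with a given $q(\eta)$ has length at most $\epsilon_0\kappa q/N$. It contributes at most $C\epsilon_0/w^2$, with $C$ independent of $\epsilon_0$. The sum over $q$ is geometric and is dominated by the shortest common interval. For that interval $|x_i(t)-x_{i'}(t)|\le2w$ by Eq. (20), so a small $\epsilon_0$ suffices.

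**The flow.** Given the paths, define $U_\eta=Q_1D$ as above, but with the reduced rates $s_{ii'}(t)-\int_0^\eta v_{ii'}$. Thus $U_0$ is the original matrix. The increments of $Q$ are invariant in law under diagonal conjugation. Hence $Q_t^*Q_1D$, which is independent of $Q_t$, is phase invariant, and so are $U_\eta$ and $Q_t^*U_\eta Q_t$.

Form the quantities of Sec. II from $U_\eta$, with $r^2=e^{-y}$ and $0<y\le1$. Put

$$\mathcal S(\eta,y)=\langle\Sigma_n\rangle,\qquad\mathcal F(\eta,y)=-y\,\partial_y\mathcal S=\frac yN\,\mathbb E|\mathrm{tr}\,G|^2 .$$

By Eq. (3), $\mathcal S$ is convex and decreasing in $y$, and $\mathcal F\le\pi$.

From now on expectations include a time $t$ chosen uniformly in $[0,1]$. Let $\Pi_A=Q_t1_AQ_t^*$ for each block, and let $\Pi_0=1-\sum_A\Pi_A$. For $A$ a block or $A=0$, set

$$\pi_n(A)=\frac{1-r^2}{2P_n}\Big(\|\Pi_AR^*e_n\|^2+\|\Pi_AU_\eta Re_n\|^2\Big).$$

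By Eq. (1) these numbers sum to one. Finally, with the sum running over blocks, define

$$f_A=\frac1y+|\mathrm{tr}\,\Pi_AG|,\qquad\xi_n=\pi_n(0)+\sum_A\pi_n(A)\frac{f_A}{|A|}.$$

**Lemma 4.** *For smooth $\phi$, and for all but finitely many $\eta$,*

$$\big|(\partial_\eta+\partial_y)\langle\phi(\Sigma_n)\rangle\big|\le\frac Cy\,\big\langle(|\phi'|+|\phi''|)(\Sigma_n)\,\xi_n\big\rangle . \tag{21}$$

*For every $b\ge0$,*

$$\langle(\xi_n-9b)_+\rangle\le\frac CN\,\mathbb E\sum_{A:\,f_A>b|A|}\Big(f_A+\frac{f_A^2}{|A|}\Big)+C\kappa^{-9/8}. \tag{22}$$

*Moreover,*

$$\mathbb E\sum_Af_A^2\le\frac{4q}{y^2}+\frac{2N\mathcal F}y . \tag{23}$$

*Proof.* The generator of $Q$ is linear in the rates. By Duhamel's formula, $-\partial_\eta$ acts on expectations as the insertion, at the random time $t$, of a Brownian increment with rates $v_{ii'}$. We may add diagonal noise to this increment, because $Q_t^*Q_1D$ is phase invariant.

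Consequently $-(\partial_\eta+\partial_y)$ acts on functions of $Z=rU_\eta$ as the generator of

$$dZ=\Big(i\sum_AdM_A+\tfrac12\Pi_0\,d\eta\Big)Z .$$

Here the $M_A$ are independent Hermitian Brownian motions on the ranges of the $\Pi_A$, with entries of variance $d\eta/|A|$. On the blocks, the Itô correction has cancelled the change of $r$.

By Itô's formula, $R_{nn}$ has drift

$$\tfrac12(R\Pi_0G)_{nn}-\sum_A(R\Pi_AG)_{nn}\frac{\mathrm{tr}\,\Pi_AG}{|A|}$$

and quadratic variation rate

$$\sum_A\frac{\|\Pi_AR^*e_n\|^2\,\|\Pi_AGe_n\|^2}{|A|}.$$

We have $\|\Pi_AR^*e_n\|\,\|\Pi_AGe_n\|\le2P_n\pi_n(A)/y$. So the two quantities are bounded by $2P_n\xi_n/y$ and $4P_n^2\xi_n/y$. As a function of $R_{nn}$, $\Sigma_n=\ln|R_{nn}|^2-\ln P_n$ has gradient $O(1/P_n)$ and Hessian $O(1/P_n^2)$. This proves Eq. (21).

Next, change only the phase $u_n$ in $D$. By the rank-one resolvent formula, $R^*e_n$ and $U_\eta Re_n$ are multiplied by scalars, so $\pi_n$ is unchanged. The matrix $R$ changes by a rank-one matrix of norm at most $2/(1-r)\le8/y$, so $f_A$ changes by a factor of at most $9$. Since $\mathbb E_{u_n}P_n=1$, it follows that

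$$\mathbb E(\xi_n-9b)_+\le\mathbb E\,P_n\pi_n(0)+9\,\mathbb E\sum_{A:\,f_A>b|A|}P_n\pi_n(A)\frac{f_A}{|A|}.$$

Now sum over $n$. For a block,

$$\sum_nP_n\pi_n(A)=\mathrm{tr}\,\Pi_A(1+G+G^*)\le|A|+2f_A .$$

For $A=0$ this trace has the same mean as the rank of $\Pi_0$, which is bounded by property 2. This proves Eq. (22).

Finally, apply the positivity in Lemma 1(a) to $Q_t^*U_\eta Q_t$, given the paths. It yields $\mathbb E\sum_A|\mathrm{tr}\,\Pi_AG|^2\le\mathbb E|\mathrm{tr}\,G|^2$, and Eq. (23) follows. ∎

**Lemma 5.** *Let*

$$\zeta(\eta,y)=\frac1\kappa\Big(1+\frac\eta y\Big)^4+\frac1{Ny}+\Big(\frac{\eta+y}{\eta_0}\Big)^{1/2}.$$

*Then $\mathcal F\le C\zeta$. Wherever $\zeta\le1$, also $\langle\xi_n\rangle\le C\zeta$.*

*Proof.* Where $\zeta\le1$, property 1 gives $q\le CNy\zeta$ and $1/(y|A|)\le C\zeta^{1/4}$. Eq. (22) with $b=0$, Eq. (23) and the Cauchy–Schwarz inequality then give

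$$\langle\xi_n\rangle\le C\big(\zeta+\sqrt{\zeta\mathcal F}+\zeta^{1/4}\mathcal F\big). \tag{24}$$

It remains to bound $\delta=\sup\mathcal F/\zeta$, which is finite for each $N$. We fix a large constant $L$, and then a small constant $c_L$. At points with $\zeta\ge c_L$ the ratio is at most $\pi/c_L$.

At any other point $(\eta,y)$, consider the two segments

$$(\eta+u,\ y/2+u),\qquad(\eta+u,\ y+u),\qquad0\le u\le Ly .$$

On them $\zeta$ is at most $C\sqrt L\,\zeta(\eta,y)<1$. In particular they stay in the domain. By convexity,

$$\mathcal F(\eta,y)\le2\,[\mathcal S(\eta,y/2)-\mathcal S(\eta,y)].$$

At the far ends of the segments, again by convexity, the difference of the two values of $\mathcal S$ is at most $C\delta\,\zeta(\eta,y)/\sqrt L$. The changes along the segments are bounded by Eq. (21) with $\phi(s)=s$, together with Eq. (24). Thus

$$\frac{\mathcal F(\eta,y)}{\zeta(\eta,y)}\le\frac{C\delta}{\sqrt L}+C_L\big(1+\sqrt\delta+c_L^{1/4}\delta\big),$$

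where $C_L$ does not depend on $c_L$. Choose $L$ and $c_L$ so that the terms linear in $\delta$ add up to at most $\delta/2$. Then $\delta$ is bounded independently of $N$. ∎

### E. Entropy at all resolutions

*Proof of Theorem 1.* At $\eta=0$, Lemma 5 gives

$$-y\,\partial_y\mathcal S\le C\Big(\frac1\kappa+\frac1{Ny}\Big)\qquad(y\le N^{-7/10}).$$

For small $\epsilon$ and $N^{1-\epsilon}\le K\le N$, integration yields

$$0\le\langle S_n(K)\rangle-\langle S_n(N^{1-\epsilon})\rangle\le C(\epsilon\tau+K/N),$$

with $C$ independent of $\epsilon$. Since $\epsilon$ is arbitrary, Eq. (19) now gives Eq. (10).

For Eq. (11), fix $H$ and $U$. Choose $n$ uniformly, then a site $j$ with probability $|\psi_n(j)|^2$, and then $\varphi$ from the Poisson kernel centered at $\theta_j$. Write $\mathsf H$ for Shannon entropy and $\bar p=N^{-1}\sum_np_n$.

Given $n$, the mutual information of $j$ and $\varphi$ is $\ln K-S_n$. Hence

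$$\mathsf H(j\mid n)=\ln K-\frac1N\sum_nS_n+\mathsf H(j\mid\varphi,n).$$

The marginal law of $j$ is uniform, so

$$0\le\mathsf H(j\mid\varphi,n)\le\mathsf H(j\mid\varphi)=\ln\frac NK+\int\bar p\ln\bar p\,\frac{d\varphi}{2\pi}.$$

By Eq. (3),

$$\mathbb E\int\bar p\ln\bar p\,\frac{d\varphi}{2\pi}\le\mathbb E\int(\bar p-1)^2\frac{d\varphi}{2\pi}\le\frac{2\pi K}N . \tag{25}$$

Taking $K=N$ and using Eq. (10) gives Eq. (11). ∎

### F. The transition

**Lemma 6.** *Suppose that $\tau$ is bounded away from zero along a sequence of $N$. Then along that sequence, at $\eta=0$ and $y=y_1=2N^{-9/10}$,*

$$\liminf\,\big\langle1(\Sigma_n>\tau/20)\big\rangle>0 .$$

*Proof.* By Eq. (19), $\mathcal S(0,y_1)=(0.9+o(1))\tau$. If $\kappa$ is bounded, the claim follows from $\Sigma_n\le\ln N=\kappa\tau$. Passing to subsequences, we may therefore assume $\kappa\to\infty$.

Let $y_2=N^{-7/10}$, and let $\Gamma$ be the segment $y=y_1+\eta$, $0\le\eta\le y_2$. In the region $\eta\le y$, $y_1\le y\le2y_2$, we have $\zeta\le C/\kappa$. By Lemma 5, $\mathcal F$ and $\langle\xi_n\rangle$ are $O(1/\kappa)$ there. Eq. (21) then gives $\mathcal S\le C\tau$ on $\Gamma$.

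We can also reach the end of $\Gamma$ by going from $(0,y_2)$ to $(y_2,2y_2)$ and then lowering $y$. Both steps change $\mathcal S$ by $O(1/\kappa)$. By Eq. (19), therefore,

$$\mathcal S(0,y_1)-\mathcal S(y_2,y_1+y_2)=(0.2+o(1))\,\tau . \tag{26}$$

Next we show that $\kappa\xi_n$ is uniformly integrable on $\Gamma$. There

$$q\le\frac{CNy}\kappa,\qquad\mathbb E\sum_Af_A^2\le\frac{CN}{\kappa y},\qquad|A|\ge c\,\frac{j^2}{q^2}\,\frac\kappa y .$$

Let $\vartheta,T>0$. At most $2\vartheta q$ blocks have $j\le\vartheta q$. Any other block with $f_A>T|A|/\kappa$ has $f_A\ge cT\vartheta^2/y$. Hence

$$\mathbb E\,\#\{A:f_A>T|A|/\kappa\}\le\frac{CNy}\kappa\big(\vartheta+T^{-2}\vartheta^{-4}\big).$$

Insert this in Eq. (22) and use the Cauchy–Schwarz inequality. The terms $f_A^2/|A|$ contribute $O(\kappa^{-5/4})$. We conclude that for each $\varepsilon>0$ there is a $T$ such that, for large $N$,

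$$\langle(\xi_n-9T/\kappa)_+\rangle\le\varepsilon/\kappa\quad\text{on }\Gamma . \tag{27}$$

Let $M$ be a large constant. Write $s=\phi_1(s)+\phi_2(s)$ with $\phi_1(s)=M\tau(1-e^{-s/M\tau})$. Then

$$|\phi_2'|+|\phi_2''|\le\min\Big(2,\frac{1+s}{M\tau}\Big).$$

By Eqs. (21) and (27), the total change of $\langle\phi_2(\Sigma_n)\rangle$ along $\Gamma$ is at most

$$C\tau\Big(\varepsilon+\frac{T(1+\tau^{-1})}M\Big).$$

Choose $\varepsilon$, and then $M$, to make this at most $\tau/10$. Since $\phi_1\ge0$, Eq. (26) forces $\langle\phi_1(\Sigma_n)\rangle\ge(0.1+o(1))\tau$ at $(0,y_1)$. As $\phi_1(s)\le\min(s,M\tau)$, we get $\langle1(\Sigma_n>\tau/20)\rangle\ge1/(30M)$ for large $N$. ∎

*Proof of Theorem 2.* (a) If $\tau\to0$, Pinsker's inequality and Eq. (10) give

$$\langle\|p_n-1\|_{L^1}\rangle\le\sqrt{2\langle S_n\rangle}\to0 .$$

Otherwise, pass to a subsequence on which $\tau$ is bounded away from zero. The first Fourier coefficient of $P_n$ in $u_n$ has modulus $|B_n|$, so $\mathbb E_{u_n}|P_n-1|\ge|B_n|$. By Lemma 6, $\langle\|p_n-1\|_{L^1}\rangle$ is bounded away from zero at $y=y_1$. This resolution has $K\le N^{9/10}$, and the $L^1$ distance is nondecreasing in $K$.

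(b) A probability vector with weight $w$ on at most $\delta N$ sites has Shannon entropy at most $\ln N-w\ln(1/\delta)+\ln2$. For bounded $\tau$, Eq. (11) therefore gives $W_N(\delta)\le C/\ln(1/\delta)$.

Now let $\tau\to\infty$. Put $T=e^{\tau/40}\le N^{1/40}$ and take $y=y_1$. At most $N/T$ sites have $|\psi_n(j)|^2>T/N$. Their weight is at least

$$\sum_j\Big(|\psi_n(j)|^2-\frac TN\Big)_+\ge\int(p_n-T\bar p)_+\frac{d\varphi}{2\pi}\ge\int(p_n-T)_+\frac{d\varphi}{2\pi}-T\|\bar p-1\|_{L^1}.$$

The last term has mean $O(N^{-1/40})$ by Eq. (25). For the first term,

$$\mathbb E_{u_n}(P_n-T)_+\ge1-\sqrt T\,\mathbb E_{u_n}\sqrt{P_n}\ge1-C\sqrt T\,(1+\Sigma_n)e^{-\Sigma_n/2}.$$

This tends to one on the event $\Sigma_n>\tau/20$. Lemma 6 completes the proof. ∎

## V. Summary and Discussion

We have determined how the eigenvectors of logarithmically confined ensembles respond to an MNS field of any fixed strength. First, the mean relative entropy grows by $1/[NV'(N)]$ per unit of $\ln K$, independently of $h$. The reason is the sum rule of Eq. (18). It fixes the average of $x_nV'(x_n)S_n$, and for logarithmic confinement $xV'(x)$ is nearly constant over the spectrum.

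Second, this rate equals the deficiency of the normalization sum rule of the levels in the field. That gives a precise meaning to the order parameter proposed in Ref. [2]. For the fat-tail weight $|x|^{-1/\gamma}$ with $\gamma<1$, the mean deficiency tends to $\gamma$ and the information dimension is $1-\gamma$. No parameter has to be tuned with $N$.

Third, the $\ln N$ available scales turn this small rate into a transition at $\lambda=1$. In the sense studied here, ergodicity is restored for every $\lambda>1$, and not only as $\lambda\to\infty$. This is consistent with the semiclassical kernel of Ref. [6], whose effective parameter at the unfolded position $u$ is proportional to $u^{1/\lambda-1}$.

Lastly, we state the limits of the results. The direction of the field is integrated over, as in Ref. [3], and we have not treated a prescribed $U$. The field also changes the spectrum, confining most levels to $|x|\lesssim N/\sqrt\kappa$, so $\chi_N$ is not the zero-field compressibility. Theorem 2 gives a positive fraction of non-ergodic weight, and we have not shown that this fraction is one. We expect the smoothed intensity at $\lambda=1$ to be log-normal in the limit, but we have not determined its distribution or the full multifractal spectrum.
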